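\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{The empirical covariance matrix of $k$-wise independent points in a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an integer $k\ge2$. How many $k$-wise independent points, uniformly distributed on an isotropic convex body in $\R^n$, guarantee that the empirical covariance matrix is within $\eps\in(0,1)$ of the identity with probability $1/2$? We show that for $n\ge n_0(k)$ the answer is
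$$
n^{1+1/\lfloor k/2\rfloor}\,\eps^{-2},
$$
up to factors depending only on $k$. This holds for every body, and more generally for every isotropic log-concave measure. The main point is the lower bound, for which we construct exactly $k$-wise independent samples with an outlying eigenvalue. In particular, the bound of order $n^2$ of Kannan, Lov\'asz and Simonovits is optimal for pairwise independent points. The linear bound of Adamczak, Litvak, Pajor and Tomczak-Jaegermann fails under $k$-wise independence for every fixed $k$.

\medskip
\noindent AMS Classification: primary 52A23, 60B20; secondary 46B09, 60E15

\noindent Keywords: convex bodies, log-concave measures, empirical covariance matrix, limited independence, Hoeffding decomposition
\end{abstract}

\section{Introduction}

Let $\mu$ be an isotropic log-concave probability measure on $\R^n$, for instance the uniform measure on an isotropic convex body. Given random vectors $X_1,\dots,X_N$ with law $\mu$, put $\Sigma_N=\frac1N\sum_{i\le N}X_i\otimes X_i$. We are interested in the values of $N$ for which
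\begin{equation}\label{goal}
\|\Sigma_N-\Id\|\le\eps
\end{equation}
holds with large probability, and in the way they depend on the amount of independence in the sample.

The problem comes from the volume algorithm of Kannan, Lov\'asz and Simonovits \cite{KLS}. They showed that $N$ of order $n^2$ is enough. Their proof is a second moment computation and needs only pairwise independence. This suited the algorithm, in which the points are produced by a random walk and are shown to be almost pairwise independent.

For fully independent points the bound was lowered to $n\log^3n$ by Bourgain \cite{B2}, to $n\log^2n$ by Rudelson \cite{R}, and to $n\log n$ by Paouris \cite{P}. Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT1} proved that $C(\eps)n$ points suffice, and in \cite{ALPT2} they obtained $C(\eps)=C\eps^{-2}$. Later work weakened the hypotheses on $\mu$ considerably \cite{SV,Ti}. Here we keep log-concavity and weaken the other hypothesis.

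\smallskip
\noindent{\bf Question.} {\em Suppose only that any $k$ of the points $X_1,\dots,X_N$ are independent. How large must $N$ be to guarantee (\ref{goal})?}
\smallskip

Put $r=\lfloor k/2\rfloor$. The expectation of $\tr(\Sigma_N-\Id)^{2r}$ is the same as for independent points. This standard observation gives
\begin{equation}\label{introupper}
\E\|\Sigma_N-\Id\|\le C(k)\,n^{1/2r}\sqrt{n/N}\qquad\text{for }N\ge n.
\end{equation}
It uses very little of the assumption. Only polynomials of degree $4r$ in the coordinates enter, whereas the whole joint law of the $kn$ coordinates of any $k$ points is prescribed. One might therefore hope to remove the factor $n^{1/2r}$, at least for the Euclidean ball.

We show that it cannot be removed for any body. By Theorem \ref{main}, for fixed $k\ge2$, $t\ge1$ and $\delta>0$, all large $n$, all $N\ge n$ and every $\mu$ as above, there is a $k$-wise independent sample for which
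\begin{equation}\label{introlower}
\lambda_{\max}(\Sigma_N)\ge1+\min\Big\{t,\ c(k,t,\delta)\,n^{1/2r}\sqrt{n/N}\Big\}
\end{equation}
with probability at least $1-\delta$. Thus for fixed $\eps$ the number of points needed is of order $n^2$ for $k=2,3$, of order $n^{3/2}$ for $k=4,5$, of order $n^{4/3}$ for $k=6,7$, and so on.

Traces have often been used under limited independence, for example for sign matrices \cite{LS} and random graphs \cite{AN}. There the condition concerns $k$ entries of a matrix, not $k$ entire columns. The closest lower bound known to us is due to Doron, Murtagh, Vadhan and Zuckerman \cite{DMVZ}. They show that $k$-wise independent sampling of the edges of a graph gives a spectral sparsifier with about $n^{1+\alpha}$ edges when $k$ is about $2/\alpha$, and that for small $\alpha$ it may fail when $k=\lfloor4/(3\alpha)\rfloor$. Their examples are graphs of large girth. They leave a gap in the exponent and do not apply to log-concave measures.

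\medskip
We now outline the construction. It is carried out for the Gaussian measure. We add to all the points independent multiples of one random direction, which creates a large eigenvalue. As seen from $k$ points, the main effect is a bias in the cyclic products $\la X_1,X_2\ra\la X_2,X_3\ra\cdots\la X_d,X_1\ra$. For $d\le2r$ we cancel this bias by deforming the rest of the spectrum. Since $n$ eigenvalues of $\Sigma_N-\Id$ of size $\sqrt{n/N}$ are available, they can balance the $2r$-th power of one eigenvalue of size $n^{1/2r}\sqrt{n/N}$. Longer cycles, and cycles which pass twice through a point, cannot be treated in this way. We cancel them by finitely many further directions with suitably chosen non-Gaussian laws.

The resulting sample is approximately $k$-wise independent, and a duality argument makes the independence exact. A coupling based on the solution of the slicing problem \cite{KL} then carries the example to an arbitrary $\mu$.

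Some of these ideas have known counterparts. Hiding a planted direction from statistics of low degree is the aim of quiet planting, see e.g.\ \cite{BBKMW}. Lemmas \ref{frame} and \ref{bulk} are variants of the expansion of spherical integrals in free cumulants, cf.\ \cite{GM}. On the discrete cube, the passage from approximate to exact independence is treated in \cite{AGM,OZ}; Proposition \ref{repair} adapts the duality approach to a general product space.

\medskip
Section \ref{prelim} collects the tools. Section \ref{gauss} contains the approximate Gaussian construction. In Section \ref{exact} we make it exact, and in Section \ref{approx} we prove (\ref{introupper}) and (\ref{introlower}).

\section{Notation and preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L_p$ norm. The standard Gaussian measure on $\R^n$ is $\gamma$. Unless stated otherwise, $C,c>0$ depend only on $k$ and may change from line to line.

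\begin{definition}
Random vectors $X_1,\dots,X_N$ form a {\em $k$-wise independent sample of $\mu$} if each has law $\mu$ and any $k$ or fewer of them are independent.
\end{definition}

A random vector $X$ is isotropic if $\E X=0$ and $\E X\otimes X=\Id$. If it is also log-concave, then by Borell's lemma
\begin{equation}\label{borell}
\|\la X,y\ra\|_p\le Cp\,|y|\qquad(p\ge1,\ y\in\R^n).
\end{equation}

\begin{lemma}\label{coupling}
There is an absolute constant $c_0>0$ such that every isotropic log-concave vector $X\in\R^n$ can be coupled with a standard Gaussian vector $G$ so that $\E\la X,G\ra\ge c_0n$.
\end{lemma}

\begin{proof}
By the theorem of Klartag and Lehec \cite{KL}, the density of $X$ is at most $C_0^n$ for an absolute constant $C_0$. Let $\lambda=\sqrt{2\pi}\,C_0$. The density of $\lambda X$ is at most $(2\pi)^{-n/2}$, so its relative entropy with respect to $\gamma$ is at most $\lambda^2n/2$. Talagrand's inequality \cite{Ta} provides a coupling in which $\E|\lambda X-G|^2$ is at most twice this entropy. Expanding the square gives $2\lambda\E\la X,G\ra\ge n$.
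\end{proof}

An integrable function $f$ on a product probability space has the Hoeffding decomposition
$$
f=\sum_Sf_S,\qquad f_S=\sum_{U\subset S}(-1)^{|S\setminus U|}\,\E(f\mid x_U).
$$
The component $f_S$ depends only on $x_S=(x_i)_{i\in S}$ and has mean zero in each of these variables. Let $V_k$ be the span of the bounded functions depending on at most $k$ variables. The next inequality is due to Bourgain \cite{B1}. We include its short proof.

\begin{lemma}\label{square}
For $f\in V_k$ one has $\E\big(\sum_Sf_S^2\big)^{1/2}\le C\|f\|_1$.
\end{lemma}

\begin{proof}
Let $f^{(j)}=\sum_{|S|=j}f_S$. Resampling each variable with probability $1-z$ shows that $\|\sum_jz^jf^{(j)}\|_1\le\|f\|_1$ for $z\in[0,1]$. Interpolation at $k+1$ points gives $\|f^{(j)}\|_1\le C\|f\|_1$.

Take independent copies $x^+,x^-$ of $x$. The function $F(\epsilon)=f^{(j)}(x_1^{\epsilon_1},x_2^{\epsilon_2},\dots)$ of the signs $\epsilon_i$ has degree at most $j$. By hypercontractivity its Walsh coefficients satisfy $(\sum_{|S|=j}\widehat F(S)^2)^{1/2}\le C\,\E_\epsilon|F|$. For $|S|=j$ we have $\E(\widehat F(S)\mid x^+)=2^{-j}f_S(x^+)$. Apply Jensen's inequality and sum over $j$.
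\end{proof}

We shall study densities through generating functions. Put $m=2k$ and assume $n\ge m$. Let $G_1,\dots,G_m\in\R^n$ have all exponential moments, and let their joint law be invariant under the simultaneous action of $O(n)$. For an $n\times m$ matrix $T$ with columns $T_i$ set
\begin{equation}\label{gen}
g=\E\exp\sum_{i\le m}\Big(\la T_i,G_i\ra-\frac{|T_i|^2}2\Big).
\end{equation}
By invariance $g=\sum_{d\ge0}g_d(Q)$, where $Q=T^\top T$ and $g_d$ is a homogeneous polynomial of degree $d$. Let $g_{d,S}$ be the part of $g_d$ formed by the monomials $\prod Q_{ii'}$ whose set of indices is exactly $S$.

For a polynomial $f$ in $T$, let $\|f\|_*$ be its $L_2$ norm when the entries of $T$ are independent standard complex Gaussians. Here $Q=T^\top T$ is still formed without conjugation. Each entry of $Q$ is then a sum of $n$ independent centered sub-exponential variables, so
\begin{equation}\label{Qmoments}
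\big(\E\|Q\|^{2d}\big)^{1/2d}\le C(\sqrt{nd}+d).
\end{equation}
Distinct monomials in $T$ are orthogonal, so $\|g_{d,S}\|_*\le\|g_d\|_*$.

\begin{lemma}\label{hermite}
Let $q\ge2$ and suppose that $\sum_dq^d\|g_d\|_*<\infty$. Then $(G_1,\dots,G_m)$ has a density $L$ with respect to $\gamma^m$. This density and its Hoeffding components $e_S$ satisfy
$$
\|L-1\|_q\le\sum_{d\ge1}q^d\|g_d\|_*,\qquad \|e_S\|_q\le\sum_dq^d\|g_{d,S}\|_*.
$$
\end{lemma}

\begin{proof}
Replacing each monomial in $T$ by the corresponding product of monic Hermite polynomials is an isometry from $\|\cdot\|_*$ into $L_2(\gamma^m)$. Its inverse is integration against $\exp\sum_i(\la T_i,x_i\ra-|T_i|^2/2)$. By uniqueness of the Laplace transform, the image of $g$ is the density $L$. The image of $\sum_dg_{d,S}$ is $e_S$. Finally, a Gaussian polynomial $f$ of degree $2d$ satisfies $\|f\|_q\le q^d\|f\|_2$ (see \cite{J}).
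\end{proof}

\section{A Gaussian sample with a hidden direction}\label{gauss}

In this section $k=2r+1\ge3$ is odd, and
$$
m=2k,\qquad q=20k^2+2,\qquad D=2k^2.
$$
We use formal power series in the entries of a symmetric matrix $Y$ of size at most $m$. The symbol $O(1)$ stands for a series in $Y$ whose coefficients of degree at most $D$ are bounded by $C$.

A monomial has {\em type} $(d,j)$ if it has degree $d$ and involves $j$ distinct indices. All our generating functions are even in each $T_i$. Hence every index occurs an even number of times in each monomial, and only types with $j\le d$ appear. We call $d-j$ the {\em excess}.

The construction has three ingredients. The first supplies a negative multiple of $\tr Y^2$.

\begin{lemma}\label{frame}
Let $N\ge C$, and let $U$ consist of $m$ columns of a Haar distributed orthogonal $N\times N$ matrix. For an $N\times m$ matrix $T$ and $Q=T^\top T$ put
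$$
\phi(Q)=\E\exp\big(\sqrt N\tr T^\top U-\tfrac12\tr Q\big).
$$
There are numbers $c_2=-1/4,\ c_3,\dots,c_D$, independent of $N$, such that
$$
\log\phi(NY)=N\sum_{d=2}^Dc_d\tr Y^d+O(1).
$$
Moreover, for all $d\ge1$ and all complex symmetric $Q$, the part of degree $d$ satisfies
$$
|\phi_d(Q)|\le\big(C\min\{1,\sqrt{d/N}\}\,\|Q\|\big)^d/d!\,.
$$
\end{lemma}

\begin{proof}
Let $F=e^{\tr Q/2}\phi$. The columns of $U$ are orthonormal, so $\sum_a\partial_{T_{ai}}\partial_{T_{aj}}F=N\delta_{ij}F$. Multiply by $Q_{ij}$, sum over $i,j$, and write $F=\exp(Nh(Q/N))$. With $\nabla$ the gradient on symmetric matrices, the chain rule gives
$$
2\tr(Y\nabla h)+4\tr\big((Y\nabla h)^2\big)+N^{-1}\mathcal Dh=\tr Y.
$$
Here $\mathcal D=4\sum Y_{ij}Y_{ll'}\nabla_{l'i}\nabla_{lj}$ preserves degrees and does not depend on $N$. Hence $h_1=\frac12\tr Y$, and for $d\ge2$
$$
(2d+N^{-1}\mathcal D)h_d=-4\sum_{l=1}^{d-1}\tr(Y\nabla h_l\,Y\nabla h_{d-l}).
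$$
Since $Y\nabla\tr Y^l=lY^l$, induction gives $h_d=c_d\tr Y^d+N^{-1}O(1)$ for $d\le D$, with $c_2=-1/4$.

For the second claim we use a formula going back to Herz \cite{H}. If $Z$ is a standard Gaussian $N\times m$ matrix and $V$ is real symmetric, then
$$
\E e^{\tr T^\top Z-\frac i2\tr VZ^\top Z}=\det(\Id+iV)^{-N/2}\,e^{\frac12\tr Q(\Id+iV)^{-1}}.
$$
Given $Z^\top Z=N\Id$, the matrix $Z$ has the law of $\sqrt NU$. Fourier inversion at $N\Id$ therefore yields
$$
\phi(Q)=\frac{\int e^{\frac12\tr Q((\Id+iV)^{-1}-\Id)}\,w(V)\,dV}{\int w(V)\,dV},
\qquad w(V)=\frac{e^{iN\tr V/2}}{\det(\Id+iV)^{N/2}}.
$$
Let $v$ be the Hilbert--Schmidt norm of $V$. Then $|w|\le(1+v^2)^{-N/4}$, and $w(V/\sqrt N)\to e^{-v^2/4}$ as $N\to\infty$. By dominated convergence, $\int|w|^{1/2}\le C|\int w|$ for $N\ge C$. Also $\|(\Id+iV)^{-1}-\Id\|\le\min\{1,v\}$, and
$$
\min\{1,v\}^d\,|w|^{1/2}\le\sup_{0\le y\le1}y^de^{-Ny^2/16}\le\min\{1,8d/N\}^{d/2}.
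$$
It remains to expand the exponential in the numerator.
\end{proof}

The second ingredient supplies multiples of $\tr Y^d$ of either sign, at the price of a positive multiple of $\tr Y^2$.

\begin{lemma}\label{bulk}
There is $c>0$ with the following property. Let $\kappa\in\R^D$ be within distance $c$ of $(0,\frac14,0,\dots,0)$, and let $|\kappa_1|\le n^{-1/2}$. Then there is an orthogonally invariant random symmetric $n\times n$ matrix $H$ with $\|H\|\le C$ whose upper left $m\times m$ corner $H'$ satisfies
$$
\log\E\exp\Big(\frac n2\tr YH'\Big)=n\sum_{d=1}^D\kappa_d\tr Y^d+O(1)
$$
and $(\E\|H'\|^d)^{1/d}\le C\sqrt{d/n}$ for all $d\ge1$.
\end{lemma}

\begin{proof}
Let $W$ be a GOE matrix, with $\E W_{ab}W_{a'b'}=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/n$. Extend $Y$ by zeros to an $n\times n$ matrix.

By Wick's formula, the joint cumulant of $n\tr YW^{l_1},\dots,n\tr YW^{l_d}$, with $l_i\ge1$, is a sum over connected ribbon graphs, orientable or not, with $d$ vertices and $e=\frac12\sum l_i$ edges. A graph has weight $n^{d-e}$ times a factor for each face. This factor is $\tr Y^b$ if the face meets $b\ge1$ copies of $Y$, and $n$ if it meets none. By Euler's formula there are at most $2+e-d$ faces. So if $f\ge1$ faces meet $Y$, the power of $n$ is at most $2-f$. Thus the cumulant equals $n\tr Y^d$ times a number independent of $n$, plus $O(1)$.

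Consequently, for $P(x)=\sum_{l=0}^{D-1}b_lx^l$ with $|b_l|\le2$ we have, as formal series,
\begin{equation}\label{genus}
\log\E\exp\Big(\frac n2\tr YP(W)\Big)=n\sum_{d=1}^D\kappa_d(b)\tr Y^d+O(1),
\end{equation}
where the polynomials $\kappa_d(b)$ do not depend on $n$. For $P(x)=x$ the left side is $\frac n4\tr Y^2$. At this point its derivative in $b_l$ is $\frac n2\E\tr Y(W+Y)^l$, a polynomial in $Y$ with top term $\frac n2\tr Y^{l+1}$. Hence the Jacobian of $b\mapsto\kappa(b)$ is triangular with diagonal entries $1/2$. By the inverse function theorem we can choose $P$ with $\kappa(b)=\kappa$.

Let $\tilde P$ be the continuous function equal to $P$ on $[-3,3]$ and constant on each of the two remaining half-lines. Put $H=\tilde P(W)$. Since $\PP(\|W\|>3)\le2e^{-cn}$, formula (\ref{genus}) remains true for $H$. Its linear term shows that $\|\E H'\|\le Cn^{-1/2}$. The map $W\mapsto\tilde P(W)$ is $C$-Lipschitz in the Hilbert--Schmidt norm, so Gaussian concentration gives the moment bound.
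\end{proof}

The third ingredient is a family of scalar laws. For an even power series $\chi$ with $\chi(0)=1$ and a $k\times k$ matrix $Y$, define the formal series
$$
\Lambda_\chi(Y)=\log\E\prod_{i=1}^k\chi(z_i),
$$
where $z$ is a centered Gaussian vector with covariance $Y$. Call a monomial of type $(d,j)$ {\em harmless} if its excess is at least $3$, or if its excess is $2$ and $j\le2r$.

\begin{lemma}\label{spikes}
Let $\rho,\alpha_0>0$. There are bounded symmetric random variables $\xi_0,\dots,\xi_s$ with $\E\xi_0^2=\alpha_0$, and real numbers $p_1,\dots,p_{2r}$, with the following property. If
$$
\chi_0(z)=\E e^{z\xi_0},\qquad\chi_a(z)=e^{-\rho^2z^2/2}\,\E e^{z\xi_a}\quad(1\le a\le s),
$$
then the series $\sum_{a=0}^s\Lambda_{\chi_a}(Y)-\sum_{d=1}^{2r}p_d\tr Y^d$ contains only harmless monomials.
\end{lemma}

\begin{proof}
We use functions with
\begin{equation}\label{ab}
\log\chi(z)=\alpha z^2/2+\beta z^4+O(z^8).
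\end{equation}
Prescribed moments up to order six with a positive definite Hankel matrix are attained by a finitely supported law. If the odd moments vanish, this law can be symmetrized. So $\chi_0$ can be given the parameters $(\alpha_0,0)$. For $a\ge1$, the function $\chi_a$ can be given any parameters $(\alpha_a,\beta_a)$ in a small open disc $\mathcal O$ around the origin.

Expand $\Lambda_\chi$ in joint cumulants of the variables $z_i^{2l}$. The cumulant of $z_{i_1}^{2l_1},\dots,z_{i_v}^{2l_v}$ has degree $l_1+\dots+l_v$ and involves at most $v$ indices. Hence, modulo monomials of excess at least $3$, the remainder in (\ref{ab}) does not contribute and $\beta$ occurs at most to the second power.

The term without $\beta$ is $-\frac12\log\det(\Id-\alpha Y)$. The term linear in $\beta$ is $\beta\sum_i\E z_i^4$, computed for the covariance $Y(\Id-\alpha Y)^{-1}$. So, modulo harmless monomials,
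\begin{equation}\label{Lambda}
\Lambda_\chi=\sum_{d\ge1}\frac{\alpha^d}{2d}\tr Y^d+3\beta\sum_{d\ge2}\alpha^{d-2}F_d+\beta^2\sum_{d\ge4}\alpha^{d-4}R_d.
\end{equation}
Here $F_d=\sum_i\sum_{l=1}^{d-1}(Y^l)_{ii}(Y^{d-l})_{ii}$, and $R_d$ is a fixed homogeneous polynomial of degree $d$ whose monomials have excess at least $2$.

All monomials of degree at least $k+3$ are harmless, and so are those of $R_d$ for $d\le k+1$. A closed walk of length $k+1$ which visits all $k$ indices has exactly one pair of positions carrying the same index. Summing over pairs of positions gives $\tr Y^{k+1}=\frac{k+1}2F_{k+1}$ modulo harmless monomials.

It is therefore enough to arrange that $\sum_{a=0}^s\Phi(\alpha_a,\beta_a)=0$, where $\Phi$ is the map with coordinates
$$
\alpha^k,\quad\alpha^{k+2},\quad\beta\alpha^i\ \ (0\le i\le k,\ i\ne k-1),\quad\alpha^{k+1}+12\beta\alpha^{k-1},\quad\beta^2\alpha^{k-2}.
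$$
We show that the additive semigroup $\mathcal S$ generated by $\Phi(\mathcal O)$ is the whole space. It then contains $-\Phi(\alpha_0,0)$, as required.

Every nontrivial linear combination of these coordinates takes both signs on $\mathcal O$. Indeed, consider the lowest power of $\alpha$ in it. If this power is odd, change the sign of a small $\alpha$. If it is even, then, since $k$ is odd, its coefficient is a nonzero multiple of $\beta$, and we change the sign of $\beta$.

It follows that the convex cone generated by $\Phi(\mathcal O)$ is the whole space, and is generated by finitely many values of $\Phi$. Rounding coefficients, we see that every vector is within a fixed distance $R$ of $\mathcal S$. It also follows that the partial derivatives of $\Phi$ at points of $\mathcal O$ span the space. So a finite sum $\sum_a\Phi(\alpha_a,\beta_a)$ is a submersion somewhere, and $\mathcal S$ contains a ball $B(v_0,\epsilon)$.

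Given a vector $v$, take an integer $l>R/\epsilon$ and a point $x\in\mathcal S$ within distance $R$ of $v-lv_0$. Then $v-x\in B(lv_0,l\epsilon)\subset\mathcal S$, so $v\in\mathcal S$.
\end{proof}

We can now state the main result of the section. Let $u$ be a centered Gaussian vector in $\R^n$ with covariance $\Id/n$, and let $u_0=u\one_{\{|u|^2\le2\}}$.

\begin{thm}\label{model}
Let $\delta\in(0,1)$ and $\alpha_0>0$. There are $\eta\in(0,1)$, $C'$, $n_0$ and a bounded symmetric random variable $\xi_0$ of variance $\alpha_0$, all depending only on $k,\delta,\alpha_0$, for which the following holds. Let $n\ge n_0$, and let $N$ satisfy
\begin{equation}\label{theta}
\theta:=\eta\,n^{1/2r}\sqrt{n/N}\le1.
\end{equation}
Let $\xi_{0,1},\dots,\xi_{0,N}$ be independent copies of $\xi_0$, independent of $u$. There is an exchangeable sequence $G^0_1,\dots,G^0_N\in\R^n$, independent of all these variables, such that, with $G_i=G_i^0+\sqrt\theta\,\xi_{0,i}u_0$:
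\begin{itemize}
\item[(i)] $(G_1,\dots,G_{2k})$ has a density $L$ with respect to $\gamma^{2k}$, $\|L\|_q\le2$, and the Hoeffding components of $L$ satisfy $\|e_S\|_q\le\delta N^{-|S|/2}$ for $1\le|S|\le k$;
\item[(ii)] $(G_1^0,G_2^0)$ has a density $L^0$ with respect to $\gamma^2$, $\|L^0\|_2\le2$, and its top component satisfies $\|e^0_{\{1,2\}}\|_2\le C'\theta^2/n$.
\end{itemize}
\end{thm}

\begin{proof}
The parameters are chosen in this order: a small $\rho=\rho(k,\delta)$, the variables of Lemma \ref{spikes}, a small $\eta$, and $n_0$. Constants $C'$ and terms $o(1)$ may depend on $k,\rho,\eta$ and on these variables, and are uniform in $N$. By (\ref{theta}), for large $n$,
\begin{equation}\label{range}
n/N\le C'N^{-1/(r+1)}=o(1),\qquad\theta/n\le N^{-1/2}\le\theta/\sqrt n.
\end{equation}

\smallskip\noindent{\em The construction.}
Put $c_1=0$ and $p_d=0$ for $d>2r$, and define
\begin{equation}\label{kappa}
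\kappa_d=-c_d\,(n/N)^{d/2-1}-p_d\,(\eta/\rho^2)^d\,n^{d/2r-1},\qquad1\le d\le D.
\end{equation}
For small $\eta$ and large $n$ these numbers satisfy the assumptions of Lemma \ref{bulk}. Take the following objects, independent of each other and of $u$ and the $\xi_{0,i}$:
\begin{itemize}
\item the matrix $H$ of Lemma \ref{bulk};
\item the columns $U_1,\dots,U_N\in\R^n$ of the first $n$ rows of a Haar distributed orthogonal $N\times N$ matrix;
\item independent copies $u_1,\dots,u_s$ of $u$, all replaced by $0$ if $\|\sum_{a=1}^su_a\otimes u_a\|>2$;
\item independent copies $\xi_{a,i}$ of $\xi_a$ for $1\le a\le s$, and independent standard Gaussian vectors $Z_i$.
\end{itemize}
For small $\rho$ the matrix
$$
\Gamma=(1-\rho^2)\Id+\rho^2\sqrt{n/N}\,H-\theta\rho^2\sum_{a=1}^su_a\otimes u_a
$$
is positive definite. Set
$$
G_i^0=\rho\sqrt N\,U_i+\sqrt\theta\sum_{a=1}^s\xi_{a,i}u_a+\Gamma^{1/2}Z_i.
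$$
Both $(G_i^0)$ and $(G_i)$ are exchangeable and invariant under $O(n)$. The generating function (\ref{gen}) of $G_1,\dots,G_m$ is
\begin{equation}\label{product}
g=\phi(\rho^2Q)\cdot\E\exp\Big(\frac{\rho^2}2\sqrt{\frac nN}\tr QH'\Big)\cdot\E\prod_{a=0}^s\prod_{i=1}^m\chi_a\big(\sqrt\theta\la u_a,T_i\ra\big).
\end{equation}

\smallskip\noindent{\em High degrees.}
Let $\omega_d=\min\{1,\sqrt{d/N}+\theta d/n\}$. We claim that for all $d\ge1$ and all complex symmetric $Q$,
\begin{equation}\label{tame}
|g_d(Q)|\le C'\,(C\rho^2\omega_d\|Q\|)^d/d!\,.
\end{equation}
It matters here that $C$ depends only on $k$. Since $\omega_d$ is nondecreasing, the multinomial formula reduces (\ref{tame}) to the same bound for each factor in (\ref{product}). For the first two factors it follows from Lemmas \ref{frame} and \ref{bulk}.

For the third, Takagi's factorization gives $Q=T^\top T$ with a complex $T$ supported on the first $m$ rows and $\|T\|^2=\|Q\|$. Let $J$ be the sum of the squares of the first $m$ coordinates of $u_0,\dots,u_s$. The $\xi_a$ are bounded, so $|\chi_a(z)|\le C'e^{\rho^2|z|^2}$. Hence the product in the third factor, evaluated at $zT$, is at most $C'\exp(\rho^2\theta J\|Q\||z|^2)$ in modulus. By Cauchy's inequality its coefficient of $z^{2d}$ is at most $C'(e\rho^2\theta J\|Q\|)^d/d!$. Now $J\le2m+2$ and $\E e^{nJ/4}\le C'$, so $\E(\theta J)^d\le C'(C\omega_d)^d$. This proves (\ref{tame}).

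By (\ref{theta}) and (\ref{range}), $\omega_d(\sqrt{n/d}+1)\le4\min\{1,d\sqrt{n/N}\}$. So if $\rho$ is small in terms of $k$, then (\ref{Qmoments}) and (\ref{tame}) give
$$
q^d\|g_d\|_*\le C'2^{-d}\min\{1,d\sqrt{n/N}\}^d.
$$
Summing, and using (\ref{range}) again, we get
\begin{equation}\label{tails}
\sum_{d\ge1}q^d\|g_d\|_*=o(1),\qquad\sum_{d>D}q^d\|g_d\|_*\le C'(n/N)^{D/2}\le C'N^{-k}.
\end{equation}
By Lemma \ref{hermite}, $L$ exists and $\|L\|_q\le2$.

\smallskip\noindent{\em Low degrees.}
By exchangeability we may now set $T_i=0$ for $i>k$. For a series $f$ in $Q$ without constant term, let $[f]$ be the least number such that every monomial of type $(d,j)$ with $d\le D$ has coefficient at most $[f]\,n^{-d/2}N^{-j/2}$ in modulus. Degrees add under multiplication, and the number of indices is subadditive. Hence $[f_1f_2]\le C[f_1][f_2]$, and $[e^f-1]\le C[f]$ when $[f]\le1$.

Put $Y=\rho^2Q/\sqrt{nN}$. By Lemmas \ref{frame} and \ref{bulk}, the logarithm of the product of the first two factors in (\ref{product}) is
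$$
n\sum_{d=1}^D\big(c_d(n/N)^{d/2-1}+\kappa_d\big)\tr Y^d+O(1)=-\sum_{d=1}^{2r}p_d\tr(\theta Q/n)^d+O(1),
$$
where we used (\ref{kappa}). Since $j\le d$, the error term has $[\,\cdot\,]\le C\rho^2$.

Without the truncation of the $u_a$, the logarithm of the third factor would be $\sum_a\Lambda_{\chi_a}(\theta Q/n)$. The truncation occurs with probability at most $C'e^{-cn}$. So it changes the coefficients of degree at most $D$, in the variable $\theta Q/n$, by at most $C'e^{-cn}$. A monomial of type $(d,j)$ in this variable has
$$
[\,\cdot\,]=(\theta/\sqrt n)^dN^{j/2}=(\theta/\sqrt n)^{d-j}(\eta n^{1/2r})^j\le\eta\,n^{j/2r-(d-j)/2}.
$$
Always $j/2r\le3/2$, and $j/2r\le1$ when $j\le2r$. Thus the right side is at most $\eta$ for harmless monomials, and the truncation contributes $o(1)$.

By Lemma \ref{spikes}, the terms $p_d\tr(\theta Q/n)^d$ cancel. We obtain
\begin{equation}\label{logg}
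[\log g]\le C\rho^2+C''\eta+o(1),
\end{equation}
where $C''$ depends on the variables $\xi_a$ but not on $\eta$. By the order of our choices, $[\log g]$ and $[g-1]$ can be made as small as we wish. Lemma \ref{hermite}, (\ref{Qmoments}) and (\ref{tails}) give
$$
\|e_S\|_q\le C\,[g-1]\,N^{-|S|/2}+C'N^{-k}\le\delta N^{-|S|/2}.
$$
This proves (i).

For (ii), let $g^0$ be the generating function of the $G_i^0$. It is (\ref{product}) without the factors with $a=0$, so (\ref{tails}) holds for it too. Since $u_0$ is independent of the other $u_a$, the difference $\log g-\log g^0$ is a series in $\theta Q/n$ with coefficients at most $C'$ up to degree $D$. By (\ref{logg}) and (\ref{range}), a monomial of type $(d,j)$ with $d\le D$ thus has coefficient at most $C'n^{-d/2}(\theta/\sqrt n)^j$ in $\log g^0$. As above, the same bound holds for $g^0$. Lemma \ref{hermite} with $S=\{1,2\}$ gives (ii).
\end{proof}

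\section{The Kannan--Lov\'asz--Simonovits question for $k$-wise independent points}

\subsection{From approximate to exact independence}\label{exact}

On the discrete cube the $L_1$ and $L_2$ norms are equivalent on $V_k$. This fails on a general product space, so a correction which is small in $L_q$ need not be realizable by a bounded function. We first discard a small set of configurations and then use Lemma \ref{square}.

\begin{prop}\label{repair}
Let $q=20k^2+2$, $N\ge C$ and $\delta\in(0,1)$. Let $\nu$ be an exchangeable probability measure on $(\R^n)^N$ whose marginal on $2k$ coordinates satisfies (i) of Theorem \ref{model}. Then $\nu$ is within total variation distance $C(\delta+1/N)$ of the law of a $k$-wise independent sample of $\gamma$.
\end{prop}

\begin{proof}
Let $\pi=\gamma^N$. Expectations in this proof are with respect to $\pi$. For $|S|\le2k$ let $L^S$ be the density of the marginal of $\nu$ on $S$, so that $L^S=\sum_{R\subset S}e_R$ with $e_\emptyset=1$. We fix symmetric versions of these functions. Below, $R,S,U$ denote subsets of $\{1,\dots,N\}$ with at most $k$ elements.

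\smallskip\noindent{\em Bad tuples.}
Put $\tau=N^{-10k}$. For $j=k,k-1,\dots,1$ in turn, call $x\in(\R^n)^j$ {\em bad} if at least one of the following holds:
\begin{itemize}
\item[(a)] $|e_{\{1,\dots,j\}}(x)|>\delta N^{-(j-1)/2}$;
\item[(b)] $\int L(x,y)^2\,d\gamma^{2k-j}(y)>N$;
\item[(c)] $\gamma^{l-j}\{y:(x,y)\text{ is bad}\}>\tau$ for some $j<l\le k$.
\end{itemize}
By the inequalities of Markov and Jensen, (a) and (b) hold on sets of measure at most $CN^{-q/2}=C\tau^k/N$. By downward induction, the bad $j$-tuples have measure at most $C\tau^j/N\le\tau$.

Call a tuple of any length {\em good} if it has no bad subtuple, itself included. Let $I_S$ be the indicator that $x_S$ is good. Let $\mathcal G$ be the set of good $N$-tuples, and put $\sigma=\one_{\mathcal G}(\nu-\pi)$.

Suppose that $x_S$ is good, where $S$ may be empty, and that $R\not\subset S$. Given $x_S$, the tuple $x_R$ is bad with $\pi$-probability at most $\tau$. By (b) and the Cauchy--Schwarz inequality, the integral of $L^{S\cup R}$ over this event in the variables $x_{R\setminus S}$ is at most $\sqrt{N\tau}$. There are at most $N^k$ sets $R$. Hence $\nu(\mathcal G^c)\le N^{-3k}$, and the density of the marginal of $\sigma$ on $S$ differs from $(L^S-1)I_S$ by at most $2N^{-3k}$.

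For $f\in V_k$ we have $\|f_S\|_1\le2^k\|f\|_1$. Therefore
\begin{equation}\label{marginals}
\Big|\int f\,d\sigma-\sum_S\E f_S(L^S-1)I_S\Big|\le\frac CN\|f\|_1.
\end{equation}

\smallskip\noindent{\em The main term.}
Write $I_S=\sum_{U\subset S}\psi_U$, where $\psi_U=\sum_{R\subset U}(-1)^{|U\setminus R|}I_R$. Then $|\psi_U|\le2^k$. Moreover, $\psi_U=0$ unless every $i\in U$ belongs to a minimal bad subtuple of $x_U$. Indeed, if $i$ belongs to none, then $I_R=I_{R\cup\{i\}}$ for all $R\subset U$.

We have $(L^S-1)I_S=\sum e_RI_R\psi_U$, summed over $\emptyset\ne R\subset S$ and $U\subset S$. Terms with $R\cup U\ne S$ are orthogonal to $f_S$. So the sum in (\ref{marginals}) equals $\sum_S\E f_Sw_S$, where
$$
w_S=\sum_{R\cup U=S,\ R\ne\emptyset}e_RI_R\psi_U.
$$
Let $w^2=\sum_Sw_S^2$. We claim that for every $S$ and every value of $x_S$,
\begin{equation}\label{conditional}
\E(w^2\mid x_S)\le C_1\delta^2,\qquad C_1=C_1(k).
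\end{equation}
Indeed, $w^2\le CM\sum_U\psi_U^2$, where $M=\sum_{R\ne\emptyset}e_R^2I_R$. In $\E(M\mid x_S)$, the sets $R$ disjoint from $S$ contribute at most $k\delta^2$, by hypothesis. At most $kN^{j-1}$ sets of size $j$ meet $S$, and by (a) each contributes at most $\delta^2N^{1-j}$. Thus $\E(M\mid x_S)\le C\delta^2$, which takes care of the sets $U\subset S$.

If $U\not\subset S$ and $\psi_U\ne0$, there is a minimal bad $x_R$ with $R\subset U$ and $R\not\subset S$. By minimality $x_{R\cap S}$ is good. Hence $\PP(\psi_U\ne0\mid x_S)\le2^k\tau$. Since $M\le kN\delta^2$ everywhere, these sets $U$ contribute at most $CN^{k+1}\tau\delta^2$. This proves (\ref{conditional}).

By (\ref{conditional}), the event $\mathcal E=\{w^2\le2C_1\delta^2\}$ has probability at least $1/2$ given any $x_S$. Since $f_Sw_S$ depends only on $x_S$, the Cauchy--Schwarz inequality and Lemma \ref{square} yield
$$
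\sum_S\E|f_Sw_S|\le2\,\E\Big(\one_{\mathcal E}\sum_S|f_Sw_S|\Big)\le C\delta\,\E\Big(\sum_Sf_S^2\Big)^{1/2}\le C\delta\|f\|_1.
$$

\smallskip\noindent{\em The correction.}
We have shown that $|\int f\,d\sigma|\le\beta\|f\|_1$ on $V_k$, with $\beta=C(\delta+1/N)$. By the Hahn--Banach theorem there is a function $F$ with $|F|\le\beta$ and $\int fF\,d\pi=\int f\,d\sigma$ for all $f\in V_k$. Put
$$
\nu'=\frac{\one_{\mathcal G}\,\nu+\one_{\mathcal G^c}\,\pi+(\beta-F)\,\pi}{1+\beta}.
$$
This is a nonnegative measure which agrees with $\pi$ on $V_k$. So it is the law of a $k$-wise independent sample of $\gamma$. As $\nu'\ge\one_{\mathcal G}\nu/(1+\beta)$, its distance from $\nu$ is at most $\beta+\nu(\mathcal G^c)$.
\end{proof}

\subsection{Approximation of the covariance matrix}\label{approx}

\begin{thm}\label{main}
Let $k\ge2$, $r=\lfloor k/2\rfloor$ and $N\ge n$. Let $\mu$ be an isotropic log-concave probability measure on $\R^n$.
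\begin{itemize}
\item[(a)] Every $k$-wise independent sample $X_1,\dots,X_N$ of $\mu$ satisfies
$$
\E\|\Sigma_N-\Id\|\le C(k)\,n^{1/2r}\sqrt{n/N}.
$$
\item[(b)] Let $t\ge1$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $k,t,\delta$, such that if $n\ge n_0$, then some $k$-wise independent sample $X_1,\dots,X_N$ of $\mu$ satisfies
$$
\PP\Big(\lambda_{\max}(\Sigma_N)\ge1+\min\big\{t,\ c\,n^{1/2r}\sqrt{n/N}\big\}\Big)\ge1-\delta.
$$
\end{itemize}
\end{thm}

Let $N_k(\mu,\eps)$ be the least integer such that every $k$-wise independent sample of $\mu$ of at least this size satisfies (\ref{goal}) with probability at least $1/2$. Part (a) with Markov's inequality, and part (b) with $t=1$ and $\delta=1/4$, answer the question from the introduction.

\begin{cor}
Let $k\ge2$, $n\ge n_0(k)$ and $\eps\in(0,1)$. For every isotropic log-concave probability measure $\mu$ on $\R^n$,
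$$
c(k)\,\frac{n^{1+1/\lfloor k/2\rfloor}}{\eps^2}\le N_k(\mu,\eps)\le C(k)\,\frac{n^{1+1/\lfloor k/2\rfloor}}{\eps^2}.
$$
\end{cor}

\begin{remark}
Fix $k$ and let $n\to\infty$. If $N/n^{1+1/r}\to\infty$, then $\|\Sigma_N-\Id\|\to0$ in probability for all $k$-wise independent samples. If $n\le N=o(n^{1+1/r})$, let $t\to\infty$ and $\delta\to0$ slowly in (b). This gives $k$-wise independent samples with $\|\Sigma_N\|\to\infty$ in probability. So the estimate $\|A\|\le C(\sqrt n+\sqrt N)$ of \cite{ALPT1}, for the matrix $A$ with columns $X_i$, also fails for every fixed $k$ and every constant $C$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $Z_i=X_i\otimes X_i-\Id$ and $p=2r$. Each term in the expansion of $\tr(\sum_iZ_i)^p$ involves at most $k$ points. So in computing its expectation we may take the points independent. For independent centered symmetric matrices, the noncommutative Rosenthal inequality \cite{JX} states that
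$$
\E\tr\Big(\sum_iZ_i\Big)^p\le C_p\Big(\tr\Big(\sum_i\E Z_i^2\Big)^{p/2}+\sum_i\E\tr Z_i^p\Big).
$$
By (\ref{borell}), $\|\E Z_i^2\|\le Cn$ and $\E\tr Z_i^p\le Cn^p$. Since $N\ge n$, the right side is at most $Cn(nN)^{p/2}$. This gives (a).

\smallskip
(b) We may assume that $k=2r+1$. Apply Theorem \ref{model} with $\alpha_0=8t/c_0^2$, with a small $\delta'=\delta'(k,\delta)$ in place of $\delta$, and with
$$
N'=\max\{N,\lceil\eta^2n^{1+1/r}\rceil\}
$$
in place of $N$. For large $n$, either $N'=N$ or $\theta\ge1/2$. In both cases
\begin{equation}\label{thetabounds}
2\theta\ge\min\{1,\eta\,n^{1/2r}\sqrt{n/N}\},\qquad N\theta^2\ge n/4.
\end{equation}

Let $(G,X)$ be the coupling of Lemma \ref{coupling}, and let $\mathcal P(x,\cdot)$ be the law of $X$ given $G=x$. Given all the variables of Theorem \ref{model}, draw $X_i$ from $\mathcal P(G_i,\cdot)$, independently for $i\le N$. We shall show that
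\begin{equation}\label{outlier}
\PP\big(\lambda_{\max}(\Sigma_N)\ge1+2t\theta\big)\ge1-C'/n,
\end{equation}
where $C'$ depends only on $k,t,\delta$.

This will finish the proof. Indeed, replace $(G_i)$ by the $k$-wise independent sample of $\gamma$ given by Proposition \ref{repair}. Then the $X_i$ form a $k$-wise independent sample of $\mu$. The probability in (\ref{outlier}) changes by at most $C(\delta'+1/n)$, and (\ref{thetabounds}) gives (b) with $c=\eta$.

To prove (\ref{outlier}), put $\zeta=\sqrt\theta\,\xi_0$, and for $y\in\R^n$ define
$$
h_y(x)=\la x,y\ra^2-|y|^2,\qquad\ell_y(x)=\E_\zeta\,e^{\zeta\la y,x\ra-\zeta^2|y|^2/2},\qquad b(y)=\E\,h_y(X)\ell_y(G).
$$
Note that $\ell_y$ is the density of $G+\zeta y$ with respect to $\gamma$.

\smallskip\noindent{\em The empirical mean of $h_{u_0}$ is close to $b(u_0)$.}
Condition on $u_0=y$, so that $|y|^2\le2$. The function
$$
f(x)=\E_\zeta\,(\mathcal Ph_y)(x+\zeta y)-b(y)
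$$
has mean zero with respect to $\gamma$. Translation by a vector of bounded length is a bounded map from $L_4(\gamma)$ to $L_2(\gamma)$, and $\mathcal P$ is a contraction from $L_4(\mu)$ to $L_4(\gamma)$. So (\ref{borell}) gives $\|f\|_2\le C'$. Applied to $h_y^2$, together with $\|L^0\|_2\le2$, the same facts give $\E(h_y(X_1)-b(y))^2\le C'$. By Theorem \ref{model}(ii),
$$
\E\prod_{i=1}^2\big(h_y(X_i)-b(y)\big)=\E f(G_1^0)f(G_2^0)=\int(f\otimes f)\,e^0_{\{1,2\}}\,d\gamma^2\le C'\theta^2/n.
$$
Using exchangeability and (\ref{thetabounds}), we obtain
\begin{equation}\label{variance}
\E\Big(\frac1N\sum_{i\le N}h_{u_0}(X_i)-b(u_0)\Big)^2\le C'\Big(\frac1N+\frac{\theta^2}n\Big)\le C'\frac{\theta^2}n.
\end{equation}

\smallskip\noindent{\em The quantity $b(u)$ is large.}
Multiply the law of $u$ by $e^{\zeta\la u,x\ra-\zeta^2|u|^2/2}$. The result is $\lambda_\zeta(x)$ times the Gaussian law with mean $\zeta x/(n+\zeta^2)$ and covariance $\Id/(n+\zeta^2)$. Here $\lambda_\zeta$ is the density of $\sqrt{1+\zeta^2/n}\,G$ with respect to $\gamma$. Hence
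$$
\E b(u)=\E\,\lambda_\zeta(G)\Big(\frac{\zeta^2(\la X,G\ra^2-|G|^2)}{(n+\zeta^2)^2}+\frac{|X|^2-n}{n+\zeta^2}\Big).
$$
The expression in brackets has $L_2$ norm at most $C'$, and
$$
\|\lambda_\zeta-1\|_2^2=(1-\zeta^4/n^2)^{-n/2}-1\le C'\theta^2/n.
$$
Since $\E\zeta^2=\alpha_0\theta$ and $\E\la X,G\ra^2\ge c_0^2n^2$, it follows that
$$
\E b(u)\ge c_0^2\alpha_0\theta-C'\theta/\sqrt n=8t\theta-C'\theta/\sqrt n.
$$

By the symmetry of $\zeta$, we have $\ell_y(x)=\E_\zeta\cosh(\zeta\la y,x\ra)e^{-\zeta^2|y|^2/2}$. So $\ell_y-1$, and its derivative in $y$ along any unit vector, have $L_2(\gamma)$ norm at most $C'\theta e^{C'|y|^2}$. As $b(y)=\E h_y(X)(\ell_y(G)-1)$, this gives $|\nabla b(y)|\le C'\theta e^{C'|y|^2}$. By the Gaussian Poincar\'e inequality, the variance of $b(u)$ is at most $C'\theta^2/n$.

Finally, $u_0=u$ with probability at least $1-e^{-cn}$. By Chebyshev's inequality and (\ref{variance}), with probability at least $1-C'/n$,
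$$
\la(\Sigma_N-\Id)u_0,u_0\ra=\frac1N\sum_{i\le N}h_{u_0}(X_i)\ge4t\theta.
$$
Since $|u_0|^2\le2$, this proves (\ref{outlier}).
\end{proof}

\subsection{Additional observations}

\begin{remark}
Part (b) uses log-concavity only through the bound $C_0^n$ on the density and through (\ref{borell}) for $p\le16$. It therefore holds for every isotropic measure with these two properties, with constants depending also on the two bounds.
\end{remark}

\begin{remark}
For the cube and $k\le3$, the exponent $2$ can be seen from the classical construction of $3$-wise independent signs. Let $N$ be a power of $2$, and take as rows of an $n\times N$ sign matrix independent random Walsh functions with random signs. The columns are $3$-wise independent. Multiplying the entries by independent variables uniform on $[0,\sqrt3]$ gives a sample of the isotropic cube. If $n\le N=o(n^2)$, then with probability tending to one two rows of signs agree up to sign. The corresponding off-diagonal entry of $\Sigma_N$ is close to $\pm3/4$.
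\end{remark}

\begin{remark}
We have not tracked the dependence of the constants on $k$, so Theorem \ref{main} gives no quantitative information when $k$ grows with $n$. Also, for $n\le N=o(n^{1+1/r})$ it shows that $\|\Sigma_N\|$ can be unbounded, but it does not determine the largest possible rate of growth.
\end{remark}

\end{document}
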